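# Graded Retention: Sign Consistency at a Cost Set by Marginal Ranks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weng, Feng and Qiao proved that leaving marginally strong predictors unpenalized gives sign consistency under a weakened irrepresentable condition. Their theorem, like later ones for nonconvex penalties and best subset selection, needs at least order $\log p$ observations for each of the $s$ signals. We show that marginal information lowers this cost. Fix $a>0$ and let $n^a\le\log p\le n^{1-a}$. Under their design conditions, a modified estimator is sign consistent if $s\le n^{1-a}$ and $k\log p\le n^{1-a}$, where $k$ counts only the signals that are not retained. Retained coefficients need to be of order $\sigma(\log n/n)^{1/2}$, and the others of order $\sigma(\log p/n)^{1/2}$. Under a lower sparse eigenvalue condition instead, no retention threshold is needed, and a signal of marginal rank $\rho$ costs at most $\max(n^a,\log\rho)$. Thus $s\log p$ may far exceed $n$. We assume a fourth moment condition, a polynomially bounded signal-to-noise ratio, and known values of the constants in the conditions. The estimator splits the sample and runs in polynomial time, with a large exponent depending on $a$. Gaussian lower bounds show that the sample size exponents and the two signal strengths are optimal.

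## 1. Introduction

Marginal covariances are the cheapest information available in a regression with very many predictors. Independence screening (Fan and Lv, 2008) uses them to discard variables, and can lose signals whose marginal covariance is small. Weng, Feng and Qiao (2013), abbreviated WFQ, use them to choose variables that will not be penalized. They call this regularization after retention (RAR). Their main theorem shows that the irrepresentable condition is then needed only on the signals that were not retained.

The sample size and signal strength in that theorem do not benefit from retention. Later work identified the optimal requirements when a model is described only by its sparsity, its smallest coefficient and its conditioning. One needs $n$ of order $s\log(p/s)$ and coefficients of order $\sigma(\log p/n)^{1/2}$ (Ndaoud and Tsybakov, 2020; Gao and Aragam, 2025).

We show that retention can go past both limits. The factor $\log p$ is the price of locating a signal among $p$ candidates. A signal that appears early in the marginal ranking has fewer competitors, and Theorem 1 charges it accordingly. Other signals in the same model may have zero marginal covariance and pay the full price.

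The table compares the two results under the eigenvalue and irrepresentable conditions of WFQ. Here $\sigma=1$, $\log p=O(n^{a_1})$ with $a_1>0$, $s=O(n^{a_2})$, and $O(n^{a_0})$ signals are not retained, with $a_0\ge0$.

| | WFQ, Theorem 1 | Corollary 1 below |
|---|---|---|
| Dimension | $a_1<1/4$ | $a_0+a_1<1$ |
| Sparsity | $a_2<1/2$ | $a_2<1$ |
| Retained coefficients | $\gg n^{\{\max(a_1,a_2)+a_2-1\}/2}$ | $\ge C(\log n/n)^{1/2}$ |
| Other coefficients | the same | $\ge Cn^{(a_1-1)/2}$ |
| $\beta^T\Sigma\beta$ | bounded | polynomially bounded |
| Distribution | Gaussian, independent errors | fourth moments, uncorrelated errors |

Our estimator keeps the retention, regularization and redemption steps of WFQ but implements each differently. We make no new claim about the original RAR estimator.

Section 2 gives the model and reviews earlier results. Section 3 presents the method, its theory and the lower bounds. Section 4 contains two examples, and Section 5 discusses limitations. The proofs come last.

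## 2. Model Setup and Earlier Selection Results

### 2.1. Model and Notation

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^p$ and
$$y=x^T\beta+\varepsilon,\qquad Ex=0,\qquad E(x\varepsilon)=0.$$
The matrix $\Sigma=E(xx^T)$ has unit diagonal and may be singular. Let $S$ be the support of $\beta$, let $s=|S|$, and let $\beta^M=\Sigma\beta$ be the vector of marginal covariances. Variables in $S$ are signals and the others are noises. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\Lambda_{\min}$ is the smallest eigenvalue. We write $\|v\|_\Gamma^2=v^T\Gamma v$.

*Condition A.* For some $K\ge1$, $\sigma>0$ and all $u\in\mathbb R^p$,
$$E(u^Tx)^4\le K(u^T\Sigma u)^2,\qquad E\{\varepsilon^2(u^Tx)^2\}\le\sigma^2u^T\Sigma u .$$

The Gaussian model satisfies this with $K=3$. The condition also allows heteroscedasticity and a nonlinear regression function.

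A *working response* is a variable $r=cy+x^Tw$. Writing it as $c\varepsilon+x^Tv$, we define its scale by $\mathrm{sc}(r)^2=c^2\sigma^2+v^T\Sigma v$. For an index set $T$ and $j\notin T$, let $\tilde x_j$ be the residual of the population linear regression of $x_j$ on $x_T$. The *partial covariance* is $h_j(r)=E(\tilde x_jr)$.

### 2.2. Regularization after Retention

RAR retains the variables whose estimated marginal coefficients exceed a threshold $\gamma_n$, and then runs a Lasso that penalizes only the others. Let $R$ be the signals safely above the threshold, and $Z$ the noises not safely below it. The design assumptions of WFQ (their Conditions 11 and 12) are
$$\Lambda_{\min}(\Sigma_{S\cup Z,S\cup Z})\ge C_{\min},\qquad \max_{S\subseteq V\subseteq S\cup Z}\big\|\{\Sigma_{V^cV}\Sigma_{VV}^{-1}\}_{S\setminus R}\big\|_\infty\le1-\gamma, \tag{1}$$
where the subscript $S\setminus R$ selects columns. When $Z$ is empty, these are the Conditions 8 and 9 of their Theorem 1.

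Their safety margin is $c_1n^{-\kappa}$, and they require $a_1<(1-2\kappa)/4$. Their Theorem 2 adds a redemption step. It allows $|Z|=o(s)$ under a further irrepresentable condition on $Z$.

### 2.3. Subsequent and Related Work

Nonconvex and multistage methods replace the irrepresentable condition by eigenvalue conditions (Zhang, 2013; Loh and Wainwright, 2017). Joseph (2013) obtains signal strength $\sigma(\log p/n)^{1/2}$ for orthogonal matching pursuit with incoherent Gaussian designs. Ndaoud and Tsybakov (2020) and Chen et al. (2026) give optimal polynomial time methods for independent designs. Gao and Aragam (2025) prove that best subset selection is minimax optimal for correlated Gaussian designs.

Pan, Sun and Zhou (2021) allow heavy-tailed errors with sub-exponential predictors. Liu, Li and Caramanis (2019) obtain estimation rates under fourth moments. All these guarantees require $n$ to be at least of order $s\log(p/s)$.

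Side information is known to help in compressed sensing, through a partly known support (Vaswani and Lu, 2010) or weighted sparsity (Rauhut and Ward, 2016). For Gaussian data, the saving in Corollary 1 is the analogue of the first of these effects, since the retained columns can be projected out exactly. Stokell and Shah (2022) use a given ordering of the variables for prediction. Huang, Ma and Zhang (2008) use marginal weights under partial orthogonality. We know of no earlier sign consistency theorem whose sample size and signal strengths are governed by the marginal ranks.

## 3. Method and Theory

### 3.1. The Graded Retention Estimator

The inputs are a threshold $\gamma_n\ge0$, a cap $d\ge0$, a floor $\ell_0$, the scale $\sigma$, and constants $a\in(0,1)$, $\gamma\in(0,1]$ and $C_1,C_2,C_3\ge1$. Put
$$\lambda=C_1\sigma n^{-1/2},\qquad N=\lfloor n/\log^4n\rfloor,\qquad q=N/\log^2n,$$
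$$M=\lceil3/a\rceil,\qquad L_1=1+\lceil a^{-1}\log_2n\rceil,\qquad L_2=\lceil\log^2n\rceil .$$

Steps 1 and 3 each use a quarter of the sample. A third quarter is cut into $M$ large batches, and the rest into small batches of size $N$. Unless stated otherwise, each computation in Step 2 takes a fresh small batch. Only $O(\log^3n)$ of these are needed.

*Step 1.* (Retention) Cut the first quarter into $\lceil16\log(np)\rceil$ equal blocks. Let $\hat\beta^M_j$ be the median of the block means of $x_jy$. Let $\hat\rho_j$ be the rank of $|\hat\beta^M_j|$ in decreasing order, with ties broken by index. Set
$$\hat R=\{j:|\hat\beta_j^M|\ge\gamma_n,\ \hat\rho_j\le d\},\qquad \ell_j=\max(\ell_0,\log\hat\rho_j).$$
We call $\ell(V)=\sum_{j\in V}\ell_j$ the cost of a set $V$. Single bars denote the weighted norms
$$|w|_1=\sum_j\ell_j^{1/2}|w_j|,\qquad |\xi|_\infty=\max_j\ell_j^{-1/2}|\xi_j| .$$

*Step 2.* (Regularization) Start with $T=\hat R$ and perform $M$ rounds. Within a round, $T$ is fixed and vectors are indexed by $T^c$.

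Section 3.3 constructs an estimate $\hat h_j(r;t)$ of $h_j(r)$ with confidence parameter $t$. Put $t_0=\lceil2\log n\rceil$ and $t_j=\lceil2\log(n\hat\rho_j)\rceil$. Write $\hat h(r)$ for the vector with entries $\hat h_j(r;t_j)$, all computed from one batch.

For a batch with design matrix $X$, let $\Pi_T$ be the projection onto the columns of $X_T$, and define
$$\hat\Gamma=N^{-1}X_{T^c}^T(\mathrm{Id}-\Pi_T)X_{T^c},\quad D=\mathrm{diag}\{(1+\hat\Gamma_{jj})^{1/2}\},\quad Q(w)=w^T\hat\Gamma w+|Dw|_1^2/q .$$
A *stage* with penalty $\mu$ and unpenalized set $A$ updates a pair $(b,c)$ a total of $L_2$ times, each time with a new $Q$:
$$w\in\arg\min_v\{-c^Tv+Q(v)+\mu|(b+v)_{A^c}|_1\},\qquad b\leftarrow b+w,\qquad c\leftarrow c-\hat h(x_{T^c}^Tw). \tag{2}$$

A round has three parts.

(a) Set $b=0$. For $i=1,\dots,L_1$, set $c=\hat h(y-x_{T^c}^Tb)$ and run a stage with $A=\emptyset$ and penalty $\mu_i=2^{L_1-i}\lambda\log^3n$.

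(b) Take a large batch and let $r=y-x_{T^c}^Tb$. Let $c_j$ be the point nearest to $\hat h_j(r;t_0)$ in the interval $\hat h_j(r;t_j)\pm\gamma\lambda\ell_j^{1/2}/20$.

(c) Set $A=\emptyset$. Repeat $L_1$ times: run a stage with penalty $\lambda$, then set $A=\{j:|b_j|>C_2\lambda\ell_j^{1/2}\}$. Finally replace $T$ by $T\cup A$.

*Step 3.* (Redemption) For each $j\in T$, compute an estimate $u_j$ of the partial covariance of $x_j$ and $y$ given $x_{T\setminus\{j\}}$. Set
$$\hat\beta_j=(\hat\Omega^{-1})_{jj}\,u_j\,1\{|u_j|>C_3\sigma(\log n/n)^{1/2}\},$$
and set $\hat\beta_j=0$ outside $T$. Both $u_j$ and the estimate $\hat\Omega$ of $\Sigma_{TT}$ are specified in Section 3.3.

### 3.2. Asymptotics of the Marginal Ranks

Let $\delta_n=25\,\mathrm{sc}(y)\{K\log(np)/n\}^{1/2}$. The *marginal rank* of variable $j$, at this resolution, is
$$\rho_j=\#\{l:|\beta^M_l|\ge|\beta_j^M|-2\delta_n\}.$$
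From now on the strong signals and strong noises are
$$R=\{j\in S:|\beta_j^M|\ge\gamma_n+\delta_n,\ \rho_j\le d\},\qquad Z=\{j\notin S:|\beta^M_j|\ge\gamma_n-\delta_n\}.$$

**Proposition 1.** *Suppose that Condition A holds and $\log p=o(n)$. For large $n$, with probability at least $1-n^{-2}$, we have $R\subseteq\hat R\subseteq S\cup Z$ and $\hat\rho_j\le\rho_j$ for all $j$.*

### 3.3. Partial Covariances Given Many Retained Variables

Two standard tools are inadequate when $T$ is large. Least squares has a bias of order $|T|/n$ outside the well-specified model (Chang, Kuchibhotla and Rinaldo, 2023). A median of $\log p$ separate regressions needs $|T|\log p\lesssim n$, which is the restriction we want to remove. The following construction avoids both problems.

Write $z=x_T$, $\Omega=\Sigma_{TT}$ and $\chi=n^{-a/5}$. Once for each $T$, let $\hat\Omega$ be the average of $zz^T1\{\|z\|_2^2\le n^{1-a/2}\}$ over a small batch. Put $P=\hat\Omega^{-1}$; if $\hat\Omega$ is singular, the procedure returns zero. Lemma 1 below shows that, with high probability,
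$$(1-\chi/2)\Omega\preceq\hat\Omega\preceq(1+\chi/2)\Omega. \tag{3}$$

Given $r$ and a batch, cut the first half of the batch into $\lceil\log n\rceil$ equal pieces. Starting from $\theta=0$, update
$$\theta\leftarrow\theta+P\,\mathrm{ave}\{z(r-z^T\theta)\} \tag{4}$$
once on each piece. The residual $e=r-z^T\theta$ has the same partial covariances as $r$.

Cut the second half into $J=1+\lceil5/a\rceil$ equal levels, and cut level $m$ into $B_m=1024^mt$ equal blocks. Let $\mathrm{med}_m$ be the median of the block means at level $m$. Let $\mathrm{ave}_I$ be the average over a set $I$ of those blocks. For $g\in\mathbb R^T$, define $\Phi_{J+1}=0$ and
$$\Phi_m(e,g)=\mathrm{med}_m(x_je)+\min_{|G|\ge3B_m/4}\ \max_{I\subseteq G,\ |I|\ge B_m/2}\Phi_{m+1}(z^TPg_I,\,g_I), \tag{5}$$
where $g_I=g-\mathrm{ave}_I(ze)$. We set $\hat h_j(r;t)=\Phi_1(e,0)$.

In Step 3, we run (4) once with $r=y$. We then take $u_j=\Phi_1(y-\sum_{l\in T\setminus\{j\}}\theta_lx_l,\,0)$, computed with $t=t_0$, the set $T\setminus\{j\}$ and the corresponding submatrix of $\hat\Omega$.

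**Proposition 2.** *Assume Condition A. Let $|T|\le3n^{1-a}$, let $\Omega$ be invertible, and fix $\hat\Omega$ satisfying (3). Fix a working response $e$, an index $j\notin T$ and an integer $1\le t\le5n^{1-a}$. If (5) uses $N'\in[N/3,n]$ observations and $n$ is large, then*
$$\mathrm{pr}\{|\Phi_1(e,0)-h_j(e)|>C\,\mathrm{sc}(e)(t/N')^{1/2}\}\le\exp(-t),$$
*where $C$ depends only on $a$ and $K$.*

There is no condition on the product $t|T|$. Evaluating (5) takes $2^{O(t)}$ times a polynomial in $n$ operations. Since we only use $t=O\{\log(np)\}$, the whole estimator needs $(np)^{O(1)}$ arithmetic operations and $O(\log^3n)$ convex quadratic programs.

### 3.4. Sign Consistency

Define
$$\ell_j^*=\max(\ell_0,\log\rho_j),\qquad H=\max\Big\{\ell_0,\sum_{j\in S\setminus R}\ell^*_j\Big\}.$$
The estimator does not use $H$.

*Condition B.* $\ell_0\ge n^a$, $\ \max(\log p,\,d,\,H)\le n^{1-a}$, and $\beta^T\Sigma\beta\le\sigma^2n^{1/a}$.

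*Condition C.* For a constant $C_{\min}\in(0,1]$, one of the following holds.

(i) The inequalities (1) hold, and $\ell_0\ge\log p$.

(ii) $\Lambda_{\min}(\Sigma_{VV})\ge C_{\min}$ whenever $|V|\le d+67H/(C_{\min}\ell_0)$. In this case we take $\gamma=1$.

*Condition D.* $|\beta_j|\ge C_0\sigma(\log n/n)^{1/2}$ for $j\in R$, and $|\beta_j|\ge C_0\sigma(\ell_j^*/n)^{1/2}$ for $j\in S\setminus R$.

**Theorem 1.** *There are constants $C_0,C_1,C_2,C_3,n_0$, depending only on $(a,K,C_{\min},\gamma)$, such that under Conditions A–D and for $n\ge n_0$,*
$$\mathrm{pr}\{\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)\}\ge1-n^{-a/5}.$$

Case (i) gives the direct strengthening of the theorems of WFQ.

**Corollary 1.** *Assume Condition A and (1) with fixed constants, and $\beta^T\Sigma\beta\le\sigma^2n^{O(1)}$. Choose $\ell_0\asymp n^{a_1}$ and $d=O(n^{a_2})$, and suppose that $\log p\le\ell_0$, $|S\cup Z|\le d$ and $|S\setminus R|=O(n^{a_0})$, where*
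$$a_0\ge0,\qquad a_1>0,\qquad a_0+a_1<1,\qquad a_2<1 .$$
*If $|\beta_j|\ge C_0\sigma(\log n/n)^{1/2}$ on $R$ and $|\beta_j|\ge C_0\sigma(\ell_0/n)^{1/2}$ on $S\setminus R$, then $\hat\beta$, with a small enough $a$, is sign consistent. The hypotheses of Theorem 1 of WFQ, and those of their Theorem 2, imply these hypotheses.*

The number of falsely retained noises may now be much larger than $s$. The extra irrepresentable condition on $Z$ is not needed. Case (ii) removes the threshold as well.

**Corollary 2.** *Fix $a\in(0,1/2]$, and take $\gamma_n=0$, $d=\lfloor n^{1-a}\rfloor$ and $\ell_0=n^a$. Assume Condition A, $\log p\le n^{1-a}$, $\beta^T\Sigma\beta\le\sigma^2n^{1/a}$, and $\Lambda_{\min}(\Sigma_{VV})\ge C_{\min}$ for all $|V|\le n$. Then $\hat\beta$ is sign consistent if*
$$\sum_{j\in S:\ \rho_j>d}\max(n^a,\log\rho_j)\le n^{1-a}$$
*and every signal satisfies*
$$\beta_j^2\ge\frac{C_0^2\sigma^2}{n}\times\begin{cases}\log n,&\rho_j\le d,\\ \max(n^a,\log\rho_j),&\rho_j>d.\end{cases}$$

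A signal has $\rho_j<p$ only if $|\beta_j^M|>2\delta_n$. The gain therefore comes from correlation among the signals, such as a common factor, and orthogonal designs give none. It matters for this reason that no upper eigenvalue bound is assumed.

### 3.5. Lower Bounds

**Proposition 3.** *Let $\log p=o(n)$, and let $m\le p$ tend to infinity. For each description below, there is a family of Gaussian models with independent $N(0,\sigma^2)$ errors and $\Lambda_{\min}(\Sigma)\ge1/2$ on which no estimator is uniformly sign consistent.*

*(a) There are two signals, each with $\rho_j\le m$ and $|\beta_j|\ge(\sigma/2)(\log m/n)^{1/2}$.*

*(b) There are $k\le\min(n,m^{1/2})$ signals, each with $\rho_j\le m$ and $\beta_j=\sigma$, where $k\log m/(n\log n)\to\infty$.*

*(c) $s=d=m$, a suitable threshold gives $R=S$ and $Z=\emptyset$, and $|\beta_j|\ge(\sigma/4)(\log m/n)^{1/2}$ on $S$.*

*(d) The same as (c), but with $|\beta_j|\ge\sigma$ on $S$, where $m/(n\log m)\to\infty$.*

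*The families in (c) and (d) satisfy (1). So do those in (a) and (b) when $m=p$.*

By (a), Condition D is sharp up to a constant for unretained signals with $\log\rho_j\ge\ell_0$. By (c), it is sharp up to a constant for retained signals when their number is a power of $n$. By (b) and (d), neither $H$ nor $d$ can be allowed to reach $n^{1+\epsilon}$. In particular, the bound $1$ on $a_0+a_1$ and on $a_2$ in Corollary 1 cannot be increased.

### 3.6. Connections to Existing Techniques

Charging a variable the logarithm of its position is the weighting principle of Barron, Birgé and Massart (1999). Repeatedly removing the penalty from large coefficients follows Zhang (2013). Updating a gradient by estimated increments, as in (2), comes from recursive variance reduction (Nguyen et al., 2017). The function $Q$ rests on the transfer principle of Oliveira (2016), and case (i) uses the witness argument of Wainwright (2009).

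The recursion (5) is a Neumann series correction, in the spirit of Robins et al. (2008) and Kong and Valiant (2018). Its minimum and maximum over subsets use the notion of resilience of Steinhardt, Charikar and Valiant (2018), with an empirical process bound like that of Lugosi and Mendelson (2019). Nesting these operations is what removes the restriction on $t|T|$.

## 4. Examples

Let $\Sigma^{(m)}$ be the correlation matrix in which the first $m$ variables have pairwise correlation $1/2$ and all other correlations vanish. Then $\Lambda_{\min}(\Sigma^{(m)})\ge1/2$, and
$$\beta^M_j=\frac12\Big(\beta_j+\sum_{l\le m}\beta_l\Big)\qquad(j\le m). \tag{6}$$
Both examples are Gaussian with independent errors and $\sigma=1$.

*Example 1.* Take $\Sigma^{(m)}$ with $m$ even, $m\asymp n^{0.9}$ and $\log p\asymp n^{0.9}$. Let $\beta_1=2$ and $\beta_2=-1$. Let $\beta_3,\dots,\beta_m$ alternate between $\pm C_0(\log n/n)^{1/2}$, and let the other coefficients vanish.

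Here $\beta^T\Sigma\beta=O(1)$ and $s\log p\asymp n^{1.8}$. By (6), the signal $x_2$ is uncorrelated with $y$. Corollary 1 applies with $\gamma_n=1/4$, $S\setminus R=\{2\}$ and $Z=\emptyset$. Exhaustive search fails on the same data.

**Proposition 4.** *In Example 1, with probability tending to one, $S$ does not minimize the residual sum of squares among sets of size $s$. Hence best subset selection is inconsistent for every penalty on model size.*

*Example 2.* Take $\Sigma^{(m)}$ with $\log m\asymp n^{0.1}$ and $\log p\asymp n^{0.8}$. Inside the block, place one coefficient equal to $1$ and about $n^{0.8}$ coefficients of size $Cn^{-0.45}$ that sum to zero. Outside it, place about $n^{0.1}$ coefficients of size $Cn^{-0.1}$.

The block is much too large to retain, and $s\log p\asymp n^{1.6}$. However, its signals have $\rho_j\le m$, so $H=O(n^{0.9})$. Corollary 2 applies with $a=0.05$ and $C$ large. The results in Section 2.3 that charge $\log p$ per signal would ask for coefficients of order $n^{-0.1}$ throughout.

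## 5. Discussion

The estimator establishes what is attainable in polynomial time. It is not a practical algorithm, because the exponent in the cost of (5) is very large, and we report no simulations. Its tuning uses $\sigma$ and the constants in the conditions.

Condition B leaves a factor $n^a$ of slack in the sample size. The floor $\ell_0=n^a$ costs up to a factor $n^{a/2}$ in signal strength for unretained signals of small rank. Here $a$ may be arbitrarily small but is fixed.

In case (i), the threshold must still be one for which (1) holds. We have not justified the permutation threshold proposed by WFQ. Case (ii) avoids the threshold at the price of a sparse eigenvalue condition.

## Proofs

Throughout, $n$ is large and $C$ denotes constants depending only on $(a,K,C_{\min},\gamma)$. Probabilities concerning a batch are conditional on all earlier batches. Condition A and the Cauchy–Schwarz inequality give, for every working response $r$,
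$$E\{(u^Tx)^2r^2\}\le2K\,u^T\Sigma u\ \mathrm{sc}(r)^2. \tag{A1}$$
We also use the standard median bound, which follows from the Chebyshev and Hoeffding inequalities. The median of $B$ independent variables with a common mean and variances at most $v^2$ is within $2v$ of that mean, except with probability $\exp(-B/8)$.

*Proof of Proposition 1.* Each block has $\{1+o(1)\}n/\{64\log(np)\}$ observations. By (A1), the median bound and a union bound, $\|\hat\beta^M-\beta^M\|_\infty\le\delta_n$ except with probability $p(np)^{-2}$. This gives the inclusions. A variable $l$ ranked no later than $j$ has $|\beta_l^M|\ge|\beta^M_j|-2\delta_n$, so $\hat\rho_j\le\rho_j$. ∎

*Proof of Proposition 2.* In this proof, $\|g\|$ means $\|g\|_{\Omega^{-1}}$. Let $\varphi(g)=\Sigma_{jT}\Omega^{-1}g$. Since $\Sigma_{jj}=1$, we have $|\varphi(g)|\le\|g\|$. The target of $\Phi_m(e,g)$ is
$$\Phi(e,g)=h_j(e)+\varphi(g)=E(x_je)+\varphi\{g-E(ze)\}.$$
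Note that $\Phi(z^TPg,g)=\varphi(g)$, because $h_j$ vanishes on linear functions of $z$.

*Step I.* Fix a level with $B$ blocks and a working response $e$. Put $\zeta_I=\mathrm{ave}_I(ze)-E(ze)$. We claim that, except with probability $3\exp(-B/128)$, there is a set $G_0$ of at least $3B/4$ blocks such that
$$|\mathrm{med}(x_je)-E(x_je)|+|\varphi(\zeta_I)|\le C\,\mathrm{sc}(e)(t/N')^{1/2},\qquad\|\zeta_I\|\le\chi\,\mathrm{sc}(e) \tag{A2}$$
for all $I\subseteq G_0$ with $|I|\ge B/2$.

Let $u_1,\dots,u_B$ be the centered block means of $\Omega^{-1/2}ze$. By (A1), their covariance is at most $v^2\mathrm{Id}$, where $v^2=C\,\mathrm{sc}(e)^2B/N'$. The block means of $x_je$ also have variance at most $v^2$, so the median bound handles the first term of (A2).

Each block has $|\varphi(\Omega^{1/2}u_b)|\le4v$ with probability at least $15/16$. By Hoeffding's inequality, at most $B/8$ blocks violate this, except with probability $\exp(-B/128)$.

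Symmetrization and contraction (Boucheron, Lugosi and Massart, 2013, Chapter 11) give
$$E\max_I\Big\|\sum_{b\in I}u_b\Big\|_2\le E\sup_{\|w\|_2=1}\sum_b|w^Tu_b|\le v\{B+4(B|T|)^{1/2}\}.$$
Let $Y$ be the least number of blocks that must be deleted so that the maximum over subsets of the remaining blocks is at most twice this bound. Markov's inequality gives $\mathrm{pr}(Y=0)\ge1/2$. Changing one block changes $Y$ by at most one. The bounded differences inequality therefore gives first $EY\le B^{1/2}$, and then $\mathrm{pr}(Y>B/8)\le\exp(-B/128)$.

Delete both groups of blocks to obtain $G_0$. Then (A2) follows from $B\le Ct$ and $(B+|T|)/N'=o(\chi^2)$.

*Step II.* The function $\Phi_m$ is evaluated at no more than $2^{B_1+\dots+B_{m-1}}\le\exp(B_m/512)$ pairs. These pairs depend only on the levels before $m$. Hence the claim of Step I holds for all evaluated pairs at all levels, except with probability
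$$\sum_{m\ge1}3\exp(B_m/512-B_m/128)\le\exp(-t).$$

*Step III.* Suppose a function of $I$ is within $\delta$ of some number for all $I\subseteq G_0$ with $|I|\ge B/2$. Then its min–max in (5) is also within $\delta$ of that number. For the upper bound take $G=G_0$. For the lower bound take $I=G\cap G_0$.

Since $\Phi(z^TPg_I,g_I)=\varphi\{g-E(ze)\}-\varphi(\zeta_I)$, it follows that
$$|(\Phi_m-\Phi)(e,g)|\le C\,\mathrm{sc}(e)(t/N')^{1/2}+\max_{I\subseteq G_0,\,|I|\ge B_m/2}|(\Phi_{m+1}-\Phi)(z^TPg_I,g_I)|. \tag{A3}$$

Let $\tau$ be the scale of the initial response. At level one, $g=0$ and $\|E(ze)\|\le\tau$, so $\|g_I\|\le2\tau$ for the sets in (A3). At later levels, $e=z^TPg$. By (3), $\mathrm{sc}(e)\le2\|g\|$ and $\|g-\Omega Pg\|\le\chi\|g\|$, so (A2) gives $\|g_I\|\le3\chi\|g\|$.

The first terms in (A3) therefore sum to at most $C\tau(t/N')^{1/2}$. The terminal error is $|\varphi(g)|\le2\tau(3\chi)^{J-1}\le C\tau/n$. ∎

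**Lemma 1.** *Assume Condition A, $|T|\le3n^{1-a}$ and $\Lambda_{\min}(\Omega)\ge C_{\min}$. Then (3) holds with probability $1-O(n^{-1})$. Given (3), write $r=c\varepsilon+\tilde x^Tv+z^T\theta^*$ and put $\tau^2=c^2\sigma^2+E(\tilde x^Tv)^2$. With probability at least $1-4\chi^2$, the output of (4) satisfies*
$$\|\theta-\theta^*\|_\Omega\le\tau+\vartheta_n\,\mathrm{sc}(r),$$
*where $\vartheta_n$ tends to zero faster than any power of $n$.*

*Proof.* An observation is truncated with probability at most $3n^{-a/2}$. By Cauchy–Schwarz, the mean of $\Omega^{-1/2}\hat\Omega\Omega^{-1/2}$ is within $(3Kn^{-a/2})^{1/2}=o(\chi)$ of the identity in operator norm. The whitened truncated terms have norm at most $n^{1-a/2}/C_{\min}$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation larger than $\chi/4$ by $2|T|\exp\{-\chi^2N/(Cn^{1-a/2})\}=O(n^{-1})$.

By (3) and (A1), one update from $\theta$ to $\theta'$ satisfies
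$$E\|\theta'-\theta^*\|_\Omega^2\le\Big(\chi^2+\frac{C|T|\log n}{N}\Big)(\tau^2+\|\theta-\theta^*\|_\Omega^2)\le2\chi^2(\tau^2+\|\theta-\theta^*\|_\Omega^2).$$
Since $\|\theta^*\|_\Omega\le\mathrm{sc}(r)$, the final mean square error is at most $4\chi^2\{\tau+\vartheta_n\mathrm{sc}(r)\}^2$, with $\vartheta_n^2=(2\chi^2)^{\lceil\log n\rceil-1}$. Apply Markov's inequality. ∎

We now assume Conditions A–C and work on the event of Proposition 1, so that $\ell(S\setminus\hat R)\le H$. Call $T$ *valid* if $\hat R\subseteq T$ and the set $T\setminus(\hat R\cup S)$ is empty in case (i), or has cost at most $H$ in case (ii). A valid $T$ satisfies $|T|\le d+2H/\ell_0\le3n^{1-a}$ and $\Lambda_{\min}(\Omega)\ge C_{\min}$.

Fix a valid $T$ and assume (3). Put $U=S\setminus T$ and $\Gamma=E(\tilde x\tilde x^T)$. Within a round, $\beta$ stands for $\beta_{T^c}$ and complements are taken in $T^c$.

For $r=cy+x_{T^c}^Tw$, we have $h(r)=\Gamma v$ with $v=c\beta+w$. Also $t_j\le5\ell_j$ and $\sum_j\exp(-t_j)\le2n^{-2}$. Lemma 1 and Proposition 2 thus show that, for a batch of size $N'\ge N$, with probability $1-O(\chi^2)$,
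$$|\hat h(r)-\Gamma v|_\infty\le C(N')^{-1/2}\{|c|\sigma+\|v\|_\Gamma+\vartheta_n\mathrm{sc}(r)\}. \tag{A4}$$
We use the auxiliary norm $\|w\|_*^2=\|w\|_\Gamma^2+|w|_1^2/q$.

**Lemma 2.** *With probability $1-O(n^{-1})$, $Q(w)\ge\|w\|_\Gamma^2/2$ for all $w$. For each fixed $w$, $Q(w)\le3\|w\|_*^2$ with probability at least $1-2K/N$.*

*Proof.* We use the following consequence of Theorem 1.1 of Oliveira (2016). There is $c_K>0$ such that, for a random vector of dimension at most $c_KN$ satisfying the first inequality of Condition A, the sample second moment matrix dominates half the population one with probability at least $1-2\exp(-c_KN)$.

Group the variables into tiers $\{j:2^i\le\ell_j<2^{i+1}\}$. There are $O(\log n)$ nonempty tiers. Such a tier has $2^i\le q$ and at most $\exp(2^{i+1})$ members. Let $q_i=\lceil q2^{-i}\rceil$, and consider the sets $V$ formed by choosing $q_i$ members of each nonempty tier, with repetition allowed.

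Each such set has size at most $4q$, and there are at most $\exp(Cq\log n)=\exp\{o(N)\}$ of them. Apply the quoted result to every $x_{T\cup V}$, and minimize over the coefficients on $T$. With probability $1-O(n^{-1})$, this gives $\zeta^T\hat\Gamma\zeta\ge\|\zeta\|_\Gamma^2/2$ for every $\zeta$ supported on one of the sets $V$.

Given $w$, let $w^{(i)}$ be its restriction to tier $i$. For each nonzero $w^{(i)}$, average $q_i$ independent random vectors constructed as follows. Choose $j$ with probability $D_{jj}|w_j^{(i)}|/\|Dw^{(i)}\|_1$. Put the value $\mathrm{sign}(w_j)\|Dw^{(i)}\|_1/D_{jj}$ in position $j$ and zero elsewhere.

The sum $\zeta$ of these averages has mean $w$. Taking expectations over this auxiliary randomness only,
$$\tfrac12\|w\|_\Gamma^2\le\tfrac12E\|\zeta\|_\Gamma^2\le E(\zeta^T\hat\Gamma\zeta)\le w^T\hat\Gamma w+\sum_i\|Dw^{(i)}\|_1^2/q_i\le Q(w).$$

For the upper bound, $\hat\Gamma$ is dominated by the sample second moment matrix $\tilde\Gamma$ of $\tilde x$. By Chebyshev's inequality and Condition A, each of the bounds
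$$w^T\tilde\Gamma w\le2\|w\|_\Gamma^2,\qquad\sum_j\ell_j^{1/2}|w_j|\tilde\Gamma_{jj}\le2|w|_1$$
fails with probability at most $K/N$. The second bound and Cauchy–Schwarz give $|Dw|_1^2\le3|w|_1^2$. ∎

Call $A$ *admissible* if $A\subseteq U$ in case (i), or $\ell(A\setminus U)\le H$ in case (ii). Put $W=A\cup U$, so that $\ell(W)\le2H$. For $|\xi|_\infty\le\gamma\mu/4$, define
$$f_\xi(b)=\tfrac12\|b-\beta\|_\Gamma^2-\xi^Tb+\mu|b_{A^c}|_1,\qquad \Delta_\xi=\|\xi_W\|_2+\mu\,\ell(U\setminus A)^{1/2}.$$
Then $\Delta_\xi\le2\mu H^{1/2}$. In case (i), let $\bar b_\xi$ minimize $f_\xi$ among vectors supported on $U$, and let $\eta_\xi=0$. In case (ii), let $\bar b_\xi=\beta$ and $\eta_\xi=4\Delta_\xi^2/C_{\min}$.

**Lemma 3.** *Let $A$ be admissible and $|\xi|_\infty\le\gamma\mu/4$. Then $\Lambda_{\min}(\Gamma_{UU})\ge C_{\min}$ and $\|\bar b_\xi-\beta\|_2+\|\bar b_\xi-\beta\|_\Gamma\le C\Delta_\xi$. For all $w$,*
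$$|w|_1\le C(H^{1/2}\|w\|_\Gamma+|w_{W^c}|_1), \tag{A5}$$
$$f_\xi(\bar b_\xi+w)-f_\xi(\bar b_\xi)+\eta_\xi\ge\frac\gamma4\big(\|w\|_\Gamma^2+\mu|w_{W^c}|_1\big). \tag{A6}$$
*In case (ii), moreover,*
$$\|w\|_2\le2C_{\min}^{-1/2}\|w\|_\Gamma+|w_{W^c}|_1/(4H^{1/2}). \tag{A7}$$

*Proof. Case (i).* All $\ell_j$ equal $\ell_0$, and $W=U$. The set $V=S\cup T$ lies between $S$ and $S\cup Z$. The matrix $\Gamma_{UU}$ is a Schur complement in $\Sigma_{VV}$, which gives its eigenvalue bound.

The matrix $F=\Gamma_{U^cU}\Gamma_{UU}^{-1}$ consists of the columns of $\Sigma_{V^cV}\Sigma_{VV}^{-1}$ indexed by $U\subseteq S\setminus R$. Hence $\|F\|_\infty\le1-\gamma$. The inequality $\|w\|_\Gamma^2\ge C_{\min}\|w_U+F^Tw_{U^c}\|_2^2$ now gives (A5).

The optimality condition for $\bar b_\xi$ is $\Gamma_{UU}(\bar b_\xi-\beta)_U=\xi_U-\mu u$, where $u$ vanishes on $A$ and $|u|_\infty\le1$. This gives the bound on $\bar b_\xi-\beta$.

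On $U^c$, the gradient of the smooth part of $f_\xi$ at $\bar b_\xi$ is $F(\xi_U-\mu u)-\xi_{U^c}$. Its $|\cdot|_\infty$ norm is at most $(1-\gamma/2)\mu$. Expanding $f_\xi$ around $\bar b_\xi$ gives (A6).

*Case (ii).* Let $q_0=\lceil64H/(C_{\min}\ell_0)\rceil$. Condition C gives $\Lambda_{\min}(\Gamma_{VV})\ge C_{\min}$ for $|V|\le q_0$, and in particular for $V=U$. The sampling argument of Lemma 2, with one tier and $D=\mathrm{Id}$, gives $C_{\min}\|w\|_2^2\le\|w\|_\Gamma^2+\|w\|_1^2/q_0$. Hence
$$\|w\|_2\le C_{\min}^{-1/2}\|w\|_\Gamma+|w|_1/(8H^{1/2}).$$
Since $|w_W|_1\le(2H)^{1/2}\|w\|_2$, this yields (A7) and then (A5). Finally,
$$f_\xi(\beta+w)-f_\xi(\beta)\ge\tfrac12\|w\|_\Gamma^2+\tfrac34\mu|w_{W^c}|_1-\Delta_\xi\|w\|_2 .$$
By (A7), $\Delta_\xi\|w\|_2\le\frac14\|w\|_\Gamma^2+\eta_\xi+\frac12\mu|w_{W^c}|_1$. This proves (A6). ∎

The *gradient error* of a pair $(b,c)$ is $\xi=c-\Gamma(\beta-b)$. With this definition, $-c$ is the gradient at $b$ of the smooth part of $f_\xi$. Let $\nu=a/3$.

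**Lemma 4.** *Let a stage with admissible $A$ start from $b_0$ with gradient error $\xi_0$, where*
$$|\xi_0|_\infty\le\gamma\mu/5,\qquad\|b_0-\beta\|_\Gamma^2+\mu|b_0-\beta|_1\le H\mu^2\log^7n .$$
*Put $\Delta^2=\mu^2\ell(U\setminus A)+\|(\xi_0)_W\|_2^2+n^{-2\nu}\mu^2\{\ell(W)+1\}$. With probability $1-O(L_2\chi^2)$, the final $b$ and $\xi$ satisfy:*

*(a) $|\xi-\xi_0|_\infty\le n^{-\nu}\mu$;*

*(b) $\|b-\beta\|_2^2\le C_4\Delta^2$ and $\|b-\beta\|_\Gamma^2+\mu|b-\beta|_1\le C_4H\mu^2$;*

*(c) in case (i), $|b_{U^c}|_1\le\mu$.*

*The constant $C_4$ does not depend on $C_0,\dots,C_3$.*

*Proof.* Index the updates by $k$, and abbreviate $f_{\xi_k}$ and $\bar b_{\xi_k}$ to $f_k$ and $\bar b_k$. Note that $\Delta^2\le CH\mu^2$. Let $\eta=0$ in case (i) and $\eta=12\Delta^2/C_{\min}$ in case (ii). Define
$$G_k(b)=f_k(b)-f_k(\bar b_k)+\eta,\qquad g_k=G_k(b_k).$$

Whenever $|\xi_k-\xi_0|_\infty\le n^{-\nu}\mu$, Lemma 3 applies with $\Delta_{\xi_k}^2\le3\Delta^2$ and $\eta_{\xi_k}\le\eta$. For all $b$, it gives
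$$\|b-\bar b_k\|_\Gamma^2\le CG_k(b),\qquad|b-\bar b_k|_1\le C\{(HG_k(b))^{1/2}+G_k(b)/\mu\}. \tag{A8}$$
Since $H\le q$, there is a constant $C_5\ge1$ such that
$$\|b-\bar b_k\|_*^2\le C_5G_k(b)\quad\text{whenever }G_k(b)\le q\mu^2. \tag{A9}$$

We prove by induction that
$$g_k\le\bar g:=H\mu^2\log^8n,\qquad|\xi_k-\xi_0|_\infty\le kn^{-\nu}\mu/L_2 .$$
Condition B gives $\bar g\le q\mu^2$. The case $k=0$ follows from the hypothesis, Lemma 3 and
$$g_0\le\tfrac12\|b_0-\beta\|_\Gamma^2+2\mu|b_0-\beta|_1+2\mu|\bar b_0-\beta|_1+\eta .$$

Assume the claim for $k$. The lower bound on $Q$ and the minimization in (2) give
$$f_k(b_{k+1})\le f_k(b_k+v)+Q(v)\quad\text{for all }v .$$
Take $v=\alpha(\bar b_k-b_k)$ with $\alpha=1/(6C_5)$. This vector is determined before the batch defining $Q$ is drawn. The upper bound in Lemma 2, convexity and (A9) therefore give
$$G_k(b_{k+1})\le(1-\alpha)g_k+\alpha\eta+3C_5\alpha^2g_k=(1-\alpha/2)g_k+\alpha\eta. \tag{A10}$$

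Taking $v=0$ gives $G_k(b_{k+1})\le g_k$. By (A9), the step $w$ thus satisfies $\|w\|_*\le2(C_5g_k)^{1/2}$. Now $\xi_{k+1}-\xi_k=\Gamma w-\hat h(x_{T^c}^Tw)$ and $\mathrm{sc}(x_{T^c}^Tw)\le|w|_1$. So (A4) yields
$$|\xi_{k+1}-\xi_k|_\infty\le C(g_k/N)^{1/2}\le C\mu n^{-a/2}\log^6n\le n^{-\nu}\mu/L_2. \tag{A11}$$
This proves the second half of the claim for $k+1$, and makes (A8) available at $k+1$.

In both cases $f_k(\bar b_{k+1})\ge f_k(\bar b_k)$. Therefore
$$g_{k+1}\le G_k(b_{k+1})+|\xi_{k+1}-\xi_k|_\infty\,|b_{k+1}-\bar b_{k+1}|_1 .$$
By (A8) and (A11), the last term is at most
$$C(H/N)^{1/2}(g_kg_{k+1})^{1/2}+Cn^{-\nu}g_{k+1}=o(1)(g_k+g_{k+1}).$$
With (A10), this gives $g_{k+1}\le(1-\alpha/4)g_k+2\alpha\eta$. Since $8\eta\le\bar g$, the induction is complete, and (a) follows.

Iterating the last recursion gives $g_{L_2}\le\mu^2n^{-2}+8\eta$. In case (i), (A8) gives $\|b-\bar b_{L_2}\|_\Gamma+|b-\bar b_{L_2}|_1\le C\mu n^{-1/2}$. This proves (c), since $\bar b_{L_2}$ is supported on $U$. It also proves (b), by Lemma 3 and $\mu^2/n\le\Delta^2$.

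In case (ii), (A6) gives $\|b-\beta\|_\Gamma^2+\mu|b_{W^c}|_1\le C\Delta^2$. Then (b) follows from (A5), (A7) and $\Delta\le C\mu H^{1/2}$. ∎

*Proof of Theorem 1.* We first analyze one round that starts from a valid $T$.

*Step I.* We show that Lemma 4 applies to every stage of part (a). Condition B gives $\|\beta\|_\Gamma\le\mu_1$. Lemma 3 then gives $|\beta|_1\le(H/C_{\min})^{1/2}\mu_1$. So the bound
$$\|b-\beta\|_\Gamma^2+\mu_i|b-\beta|_1\le CH\mu_i^2 \tag{A12}$$
holds at the start of stage $i=1$.

Whenever (A12) holds, $\mathrm{sc}(y-x_{T^c}^Tb)\le\sigma n^{O(1)}$. By (A4), the new gradient error is at most $CN^{-1/2}(\sigma+H^{1/2}\mu_i)$, which is $o(\mu_i)$ because $\mu_i\ge\lambda\log^3n$. Lemma 4(b) then gives (A12) for the next stage, with a constant that does not grow with $i$. At the end of part (a),
$$\|b-\beta\|_\Gamma^2+\lambda|b-\beta|_1\le C_4H\lambda^2\log^6n=o(\sigma^2). \tag{A13}$$

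*Step II.* In part (b), (A4) and (A13) give $|\hat h(r)-h(r)|_\infty\le C\sigma n^{-1/2}$, with $C$ independent of $C_1$. Choose $C_1$ so that this is at most $\gamma\lambda/20$. Every clipping interval then contains $h_j(r)$, so the gradient error $\xi^*$ satisfies $|\xi^*|_\infty\le\gamma\lambda/10$.

Clipping to an interval that contains $h_j(r)$ cannot increase the error of $\hat h_j(r;t_0)$. Proposition 2 and a union bound over $U$ thus give $|\xi^*_j|\le C\sigma(\log n/n)^{1/2}$ for all $j\in U$, with probability $1-O(\chi^2)$. As $\ell_j\ge n^a$,
$$\|\xi^*_U\|_2^2\le Cn^{-a}\lambda^2\ell(U)\log n. \tag{A14}$$

*Step III.* Choose $C_2^2\ge2C_4$ and $C_0\ge2C_1C_2$. Since $U\subseteq S\setminus R$ and $\ell_j\le\ell_j^*$, Condition D gives $|\beta_j|\ge2C_2\lambda\ell_j^{1/2}$ on $U$.

Let $E_i$ be the cost of the symmetric difference of $A$ and $U$ after $i$ stages of part (c). Thus $E_0=\ell(U)\le H$. We argue by induction over the stages.

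By Lemma 4(a), the gradient error at the start of each stage is within $L_1n^{-\nu}\lambda$ of $\xi^*$ in the norm $|\cdot|_\infty$. It is therefore at most $\gamma\lambda/5$. The condition on $b_0$ follows from (A13) or from Lemma 4(b). By (A14), the quantity $\Delta$ for stage $i+1$ satisfies
$$\Delta^2\le\lambda^2\big[E_i+o(n^{-\nu})\{\ell(U)+1\}\big].$$
Every index misclassified by the next thresholding has $|b_j-\beta_j|\ge C_2\lambda\ell_j^{1/2}$. Hence Lemma 4(b) gives
$$E_{i+1}\le\frac{C_4\Delta^2}{C_2^2\lambda^2}\le\frac{E_i}2+o(n^{-\nu})\{\ell(U)+1\}.$$
So $E_{i+1}\le H$. In case (i), Lemma 4(c) also gives $A\subseteq U$. The new $A$ is admissible, and the induction continues.

Since $2^{-L_1}\le1/n$, the round ends with
$$E_{L_1}\le n^{-\nu}\ell(U). \tag{A15}$$
This also holds when $U$ is empty, because a set of cost less than one is empty.

*Step IV.* By (A15), each round multiplies the cost of the missing signals by at most $n^{-\nu}$. It adds noises of total cost at most $n^{-\nu}H$, and adds none in case (i). So $T$ stays valid for all $M$ rounds. At the end, $\ell(S\setminus T)\le H/n<1$, which means $S\subseteq T$.

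We return to the full vector $\beta$. In the redemption step, Lemma 1 with $r=y$ gives $\|\theta-\beta_T\|_\Omega\le2\sigma$. The response used for $u_j$ therefore has scale at most $C\sigma+|\beta_j|$. Its partial covariance with $x_j$, given $x_{T\setminus\{j\}}$, is $v_j\beta_j$, where $v_j=1/(\Omega^{-1})_{jj}\ge C_{\min}$.

Property (3) passes to principal submatrices. So Proposition 2 gives, except with probability $|T|n^{-2}$,
$$|u_j-v_j\beta_j|\le C_3(\sigma+|\beta_j|)(\log n/n)^{1/2}\quad\text{for all }j\in T,$$
for a suitable choice of $C_3$. Every noise is thus set to zero. If also $C_0\ge5C_3/C_{\min}$, every signal passes the threshold with the correct sign.

We have used $O(\log^3n)$ events, each failing with conditional probability $O(\chi^2)$. The total failure probability is at most $\chi=n^{-a/5}$ for large $n$. ∎

*Proof of Corollaries 1 and 2.* In Corollary 1, $\ell^*_j=\ell_0$ and $H=O(n^{a_0+a_1})$. Conditions B–D therefore hold for a small enough $a$.

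Now assume the hypotheses of either theorem of WFQ. Then $\mathrm{sc}(y)=O(1)$ and $a_1<1-2\kappa$, so $\delta_n=o(n^{-\kappa})$. Our $Z$ is therefore contained in theirs, and is empty for the threshold of their Theorem 1. Hence $|S\cup Z|=O(n^{a_2})$.

A signal with $|\beta_j^M|\ge\gamma_n+\delta_n$ has $\rho_j\le|S\cup Z|\le d$. So our $R$ contains theirs, and (1) holds. Their Condition 7 allows $a_0=a_2$, and their Condition 10 gives $\min_{j\in S}|\beta_j|\gg n^{(a_1-1)/2}$.

For Corollary 2, note that $d+67H/(C_{\min}\ell_0)\le n$ for large $n$. The proof of Theorem 1 in case (ii) uses $R$ only through Conditions B and D and the inclusion $R\subseteq\hat R$. When $\gamma_n=0$, Proposition 1 gives this inclusion for the set $\{j\in S:\rho_j\le d\}$, so we may use that set as $R$. ∎

*Proof of Proposition 3.* We follow the standard Fano argument, as in Wang, Wainwright and Ramchandran (2010). Consider $L$ coefficient vectors with distinct sign patterns and a common $\Sigma$. Suppose all lie within distance $v$ of a fixed vector in the norm $\|\cdot\|_\Sigma$.

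The Gaussian entropy bound shows that the mutual information between a uniformly chosen vector and the data is at most $(n/2)\log(1+v^2/\sigma^2)$. The average success probability of any estimator is therefore at most
$$\frac{(n/2)\log(1+v^2/\sigma^2)+\log2}{\log L}. \tag{A16}$$
Take $\Sigma=\Sigma^{(m)}$, place all signals in the block, and put $\mu=\sigma(\log m/n)^{1/2}$.

(a) Set $\beta_1=2\sigma$ and one other coefficient equal to $\mu/2$. Then $L=m-1$ and $v=\mu/2$, so (A16) is at most $1/8+o(1)$.

(b) Set any $k$ coefficients equal to $\sigma$. Then $\log L\ge(k/2)\log m$ and $v\le k\sigma$, so (A16) tends to zero.

(c) Set $\beta_1=2\sigma$, one other coefficient equal to $-\mu/4$, and the remaining $m-2$ equal to $\mu/4$. Then $L=m-1$ and $v=\mu/2$, as in (a).

(d) Set $\beta_1=2m\sigma$ and the other $m-1$ coefficients equal to $\pm\sigma$. Then $L=2^{m-1}$ and $v\le m\sigma$, so (A16) tends to zero.

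In each family, (6) shows that the marginal covariances in the block are at least a constant multiple of $\mathrm{sc}(y)$, and those outside are zero. Since $\delta_n=o\{\mathrm{sc}(y)\}$, the claims about $\rho_j$, $R$ and $Z$ follow.

In (c) and (d), (1) holds because $S\setminus R$ is empty. When $m=p$, the bound $\rho_j\le m$ is automatic, so in (a) and (b) we may take $\Sigma=\mathrm{Id}$, which satisfies (1). ∎

*Proof of Proposition 4.* Let $w$ be the least squares residual vector for the set $S\setminus\{3\}$. Adding variable 3 lowers the residual sum of squares by $O_p(n\beta_3^2+1)=O_p(\log n)$.

The noise columns $X_l$ are independent standard Gaussian vectors, independent of $w$. With probability tending to one,
$$\|w\|_2^2\ge n/2,\qquad\max_{l\notin S}\|X_l\|_2^2\le2n,\qquad\max_{l\notin S}(X_l^Tw)^2\ge\|w\|_2^2\log p .$$
Adding the best noise instead of variable 3 thus lowers the residual sum of squares by at least $(\log p)/4\asymp n^{0.9}$. ∎
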